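# Conditionally Tight Bounds for Cluster Editing and Fair Correlation Clustering under Structural Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blaha, Ganian, Gillig, Højlev and Wietheger solve Fair Correlation Clustering in time $k^{O(k)}n^{O(1)}$ when $k$ is the vertex cover number, and also when $k$ is the treewidth and fairlets have size at most 2. The second case includes Cluster Editing. We show that in both cases $k^k2^{O(k)}n^{O(1)}$ time suffices, given a tree decomposition of width $k$ in the second case, and that the constant in the exponent is conditionally optimal. For Cluster Editing, time $k^{(1-\varepsilon)k}n^{O(1)}$ on path decompositions of width $k$ is achievable for some $\varepsilon>0$ if and only if the Primal Pathwidth SETH fails. For the vertex cover number with unboundedly many colors, the same improvement would beat exhaustive search for general CNF-SAT by an exponential factor. Assuming only FPT ≠ W[1], we exclude $k^{o(k)}n^{O(1)}$ time (with effective little-o) in both cases.

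## 1 Introduction

Correlation Clustering [1], also called Cluster Editing, asks for a partition of the vertices of a graph that minimizes the number of edges between clusters plus the number of non-edges inside clusters. This number is the *cost* of the partition. In the fair variant, which builds on work of Chierichetti, Kumar, Lattanzi and Vassilvitskii [5], the vertices are colored. A vertex set is *fair* if the colors appear in it in the same proportions as in the whole graph, and a smallest non-empty fair set is a *fairlet*.

> **Fair Correlation Clustering (FCC)**
> **Input:** A vertex-colored graph $G$ on $n$ vertices and a budget $B\in\mathbb N$.
> **Question:** Does $V(G)$ have a partition into fair sets with cost at most $B$?

We write $\tilde c$ for the fairlet size. Thus $\tilde c=1$ is Cluster Editing, and $\tilde c=2$ is the case of two equally frequent colors.

Casel, Friedrich, Schirneck and Wietheger [4] proved that FCC is NP-hard on trees of diameter 4. Blaha, Ganian, Gillig, Højlev and Wietheger [2] then found three fixed-parameter algorithms: for the vertex cover number, for the treewidth when $\tilde c\le2$, and for the treedepth plus $\tilde c$. The first two run in time $k^{O(k)}n^{O(1)}$, and both enumerate the partitions of a set of $O(k)$ vertices. We ask whether this enumeration can be avoided. We know of no earlier result that excludes a single-exponential algorithm for either parameterization.

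Such questions have traditionally been answered under the Exponential Time Hypothesis (ETH) [12]. However, recent preprints report subexponential algorithms for 3-SAT (see the accounts in [13, 14]), and Firbas and Sorge [8] have used them to speed up Cluster Editing parameterized by the budget. We therefore use three assumptions that those algorithms are not known to affect: FPT ≠ W[1], the Primal Pathwidth SETH (pw-SETH) of Lampis [11], and the hardness of CNF-SAT with unbounded clause width (CNF-SETH). Section 2 states them. Little-o in an excluded running time is always meant in the effective sense defined there.

**Contributions.** Our first result shows that the vertex cover algorithm of [2] is essentially optimal once its branches are counted carefully.

**Theorem 1.** *Let $k$ be the vertex cover number of $G$. FCC can be solved in time $k^k2^{O(k)}n^{O(1)}$. When the number of colors is part of the input, FCC has, even on bipartite graphs,*

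*(a) no $k^{(1-\varepsilon)k}n^{O(1)}$ algorithm for any $\varepsilon>0$, unless CNF-SETH fails;*

*(b) no $k^{o(k)}n^{O(1)}$ algorithm, unless FPT = W[1];*

*(c) no polynomial kernel, unless NP ⊆ coNP/poly.*

We next turn to treewidth. For $\tilde c=2$ and a decomposition of width $k$, the analysis in [2] bounds the dynamic programming tables by $k^{4k+o(k)}n^{O(1)}$ entries. We show that essentially one number per cluster needs to be stored, and that join nodes can be processed without squaring the table size.

**Theorem 2.** *Given a tree decomposition of width $k$, FCC with $\tilde c\le2$ can be solved in time $k^k2^{O(k)}n^{O(1)}$.*

Our main result identifies the exact assumption under which this exponent is optimal on path decompositions. It applies already to Cluster Editing, with no fairness constraint.

**Theorem 3.** *Fix $\tilde c\in\{1,2\}$. The pw-SETH fails if and only if, for some $\varepsilon>0$, FCC with fairlet size $\tilde c$ can be solved in time $k^{(1-\varepsilon)k}n^{O(1)}$ given a path decomposition of width $k$.*

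In particular, under the pw-SETH the exponent in Theorem 2 cannot be lowered by any constant factor.

The closest earlier results concern other problems. Lampis [11] proved the analogous equivalence for Coloring. Esmer and Marx [7] showed under ETH that partitioning a graph into copies of a fixed graph $H$ has no $2^{o(\mathrm{tw}\log\mathrm{tw})}n^{O(1)}$ algorithm whenever some 2-connected component of $H$ is not a clique.

The difficulty in our setting is that the shape of the clusters cannot be prescribed. To store almost $k\log k$ bits in $k$ vertices, a gadget needs almost $k^k$ equally good partitions. If one obtains these by making the gadget very dense, then merging it into one cluster becomes cheaper. We instead use a complete bipartite graph, in which edges and non-edges nearly cancel, and let pairs of outside vertices hold the intended clusters together. A system of vertex prices then rules out every unintended cluster.

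The same construction also limits the treedepth algorithm of [2].

**Theorem 4.** *Fix $\tilde c\in\{1,2\}$ and let $k$ be the treedepth, pathwidth or treewidth of $G$. FCC with fairlet size $\tilde c$ has no $k^{o(k)}n^{O(1)}$ algorithm, unless FPT = W[1].*

## 2 Preliminaries

Logarithms are binary and $[m]=\{1,\dots,m\}$. For disjoint vertex sets $X,Y$, let $e(X)$ count the edges inside $X$ and $e(X,Y)$ the edges between $X$ and $Y$. The *gain* counts edges minus non-edges:
$$g(X)=2e(X)-\binom{|X|}{2},\qquad g(X,Y)=2e(X,Y)-|X||Y|.$$
We have $g(X\cup Y)=g(X)+g(Y)+g(X,Y)$, and every clustering $\mathcal P$ satisfies
$$\operatorname{cost}(\mathcal P)=|E(G)|-\sum_{Z\in\mathcal P}g(Z).\tag{1}$$
A *solution* is a fair clustering of minimum cost.

**Graph Parameters.** We use the standard definitions of the vertex cover number, treedepth, pathwidth and treewidth. The treewidth is at most each of the other three, and the pathwidth is at most the treedepth. If $G$ has treewidth at most $k$, then $e(X)\le k|X|$ for all $X$. We assume $1\le k\le n$.

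A tree decomposition can be made *nice* in polynomial time without increasing its width. Then the root and leaves have empty bags, and each non-leaf node introduces a vertex, forgets a vertex, or joins two children with the same bag. A path decomposition needs no join nodes. For a node $t$ with bag $B_t$, let $V_t$ be the union of the bags in its subtree. We call $V_t\setminus B_t$ the *past* of $t$ and $V(G)\setminus V_t$ its *future*. No edge joins the past to the future.

**Complexity Assumptions.**

- The *pw-SETH* [11] states that there is no $\varepsilon>0$ for which satisfiability of a 3-CNF formula $\varphi$, given with a path decomposition of width $w$ of its primal graph, can be decided in time $(2-\varepsilon)^w|\varphi|^{O(1)}$.
- By *CNF-SETH* we mean that there is no $\varepsilon>0$ for which satisfiability of an arbitrary CNF formula on $N$ variables can be decided in time $(2-\varepsilon)^N|\varphi|^{O(1)}$ [6]. See [13] for its current status.

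A $k^{o(k)}n^{O(1)}$ algorithm is one running in time $2^{h(k)}n^{O(1)}$, where for some computable $T$ we have $h(k)\le(k\log k)/j$ for all $j\ge1$ and $k\ge T(j)$. The following argument goes back to Cai and Juedes [3]; see also Molter [14, Lemma 1].

**Observation 1.** *Suppose that finding a clique of size $\ell$ in an $N$-vertex graph reduces in polynomial time to instances of a problem whose parameter $k$ satisfies $k\log k\le f(\ell)\log N$, for a computable $f:\mathbb N\to\mathbb N$. Then a $k^{o(k)}n^{O(1)}$ algorithm for that problem implies FPT = W[1].*

Indeed, either $k\ge T(f(\ell))$ and $2^{h(k)}\le N$, or $k$ and $h(k)$ are bounded by a computable function of $\ell$.

## 3 A Note on Splitting Clusters

Call a solution *fine* if no solution has more clusters. Let $Z$ be a cluster of a fine solution and $X$ a non-empty fair proper subset of $Z$. Then $Z\setminus X$ is also fair, and splitting $Z$ must increase the cost. Hence
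$$g(X,Z\setminus X)>0.\tag{2}$$
Our first consequence of (2) is a variant of [2, Lemma 1].

**Lemma 1.** *If $G$ has treewidth at most $k$, every cluster $Z$ of a fine solution satisfies $|Z|<4k+\tilde c$. In particular, $Z$ consists of at most $4k$ fairlets, and of exactly one if $\tilde c\ge4k$.*

*Proof.* Partition $Z$ into fairlets. We may assume that there are at least two. Summing (2) over them shows that more than half of the $|Z|(|Z|-\tilde c)/2$ pairs with ends in different fairlets are edges. Thus $|Z|(|Z|-\tilde c)/4<e(Z)\le k|Z|$. ∎

For $\tilde c=2$ we call the colors red and blue. Let $\mu(X)$ be the smaller of the two color counts of $X$, and let $\iota(X)$ be their absolute difference, so $|X|=2\mu(X)+\iota(X)$. Part (b) below is [2, Lemma 2], which we need for fine solutions. Part (a) extends its splitting argument to non-empty separators.

**Lemma 2.** *Let $\tilde c=2$ and let $Z$ be a cluster of a fine solution.*

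*(a) Suppose $Z$ is the disjoint union of $L,S,R$, with no edges between $L$ and $R$. If $L\neq\emptyset$ and $\mu(R)\ge1$, then $\mu(L)<|S|$.*

*(b) If $|Z|>2$, then $G[Z]$ is connected.*

*Proof.* (a) Let $X\subseteq R$ consist of $\mu(R)$ vertices of each color. Since $Z$ is fair, $|R\setminus X|=\iota(R)\le\iota(L)+|S|$. By (2),
$$0<g(X,Z\setminus X)\le|X|\big(\iota(R)+|S|-|L|\big)\le2|X|\big(|S|-\mu(L)\big).$$

(b) Suppose $Z$ splits into non-empty sets $L,R$ with no edges between them. Applying (a) in both directions with $S=\emptyset$ gives $\mu(L)=\mu(R)=0$. So one of the sets is red and the other is blue. Let $X$ contain one vertex from each. Every other vertex of $Z$ has at most one neighbor in $X$, so $g(X,Z\setminus X)\le0$, contradicting (2). ∎

For $\tilde c=1$, inequality (2) shows directly that all clusters of a fine solution are connected.

## 4 Tight Bounds for the Vertex Cover Number

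Our lower bound encodes an assignment by the way the vertex cover is distributed over the clusters. Each color outside the vertex cover then poses a small matching problem, which we use to evaluate a conjunction.

**Lemma 3.** *Given a CNF formula on $N$ variables and an integer $\theta$, one can compute in polynomial time an FCC instance that is a YES-instance if and only if some assignment satisfies at least $\theta$ clauses. Its graph is bipartite and has a vertex cover of size $k$ with $k\log k\le(1+o(1))N$.*

*Proof.* Replace each clause $l_1\vee\dots\vee l_r$ by the $r$ *terms* $\neg l_1\wedge\dots\wedge\neg l_{i-1}\wedge l_i$, for $i\in[r]$. Under any assignment, the number of true terms equals the number of satisfied clauses. Let $m$ be the number of terms. We may assume that $0\le\theta\le m$ and that $N$ is large.

Set $b=\lfloor\log N-2\log\log N\rfloor$, $Q=2^b$, $K=\lceil N/b\rceil$ and $k=K+2Q$. Then $k=(1+o(1))N/\log N$, as required. After padding, split the variables into $K$ groups of size $b$. Identify the assignments to a group with the *odd* numbers in $[2Q]$. Each term is then described by sets $L_1,\dots,L_K$ of odd numbers: it is true exactly when group $i$ takes a value in $L_i$ for every $i$.

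*Construction.* Every color has exactly $2Q$ vertices.

- One color consists of the *anchors* $a_1,\dots,a_{2Q}$.
- For each $i\in[K]$, one color consists of a vertex $x_i$ and $2Q-1$ isolated vertices.
- For each term there is a *test color* $v_1,\dots,v_{2Q}$. The vertex $v_j$ is adjacent to $a_j$ and, if $j<2Q$, to $a_{j+1}$. It is adjacent to $x_i$ if $j$ is even or $j\in L_i$.
- There are $h=m+4k$ *guard colors*, each of the form $u_1,\dots,u_{2Q}$. The vertex $u_j$ is adjacent to $a_j$ and, if $j$ is odd, to all $x_i$.

The anchors and the $x_i$ form an independent vertex cover of size $k$. A fairlet has one vertex of each color, so $\tilde c>4k$. By Lemma 1 it suffices to consider clusterings into $2Q$ fairlets. By (1), such a clustering costs $|E(G)|+2Q\binom{\tilde c}{2}-2U$, where $U$ is the number of edges inside clusters. We choose the budget that expresses the requirement
$$U\ge(m+h)k-m+\theta.\tag{3}$$

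*Correctness.* Number the clusters so that cluster $j$ contains $a_j$, and let $\sigma(i)$ be the cluster of $x_i$. Every map $\sigma:[K]\to[2Q]$ can occur. Once $\sigma$ is fixed, each test or guard color is assigned bijectively to the clusters, independently of the other colors. Its *score* is the number of its edges that lie inside clusters, and $U$ is the sum of the scores. Each vertex of the vertex cover contributes at most one to a score, so every score is at most $k$.

A guard color scores $k$ exactly when every $u_j$ lies in cluster $j$ and all $\sigma(i)$ are odd. If some $\sigma(i)$ is even, then $U\le(m+h)k-h$ and (3) fails. So assume that all $\sigma(i)$ are odd. Then $\sigma$ is a truth assignment, and all guard colors can score $k$.

Consider a test color. Its edges to the anchors form the path $a_1v_1a_2v_2\dots a_{2Q}v_{2Q}$, which has a unique perfect matching. A score of $k$ therefore requires every $v_j$ to lie in cluster $j$. That placement scores $k$ exactly when $\sigma(i)\in L_i$ for all $i$, that is, when the term is true.

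A score of $k-1$ is always available. Put $v_j$ in cluster $j+1$ for $j<2Q$, and put $v_{2Q}$ in cluster 1. All anchors except $a_1$ then contribute. Every odd cluster receives a vertex of even index, so all $x_i$ contribute too.

The largest value of $U$ for this $\sigma$ is thus $(m+h)k-m$ plus the number of true terms. ∎

*Proof of Theorem 1.* Let $M$ be a minimum vertex cover, which can be found in time $2^kn^{O(1)}$. We use the following subroutine from the proof of [2, Theorem 1]. Suppose we are given a partition of $M$ and a cluster size for each part. Then bipartite matching finds, in polynomial time, a cheapest fair clustering that agrees with these data and whose clusters avoiding $M$ are fairlets.

In a fine solution, clusters avoiding $M$ are fairlets by (2), and each cluster has one of $4k$ sizes by Lemma 1. The set $M$ has at most $p^k/p!$ partitions into $p$ parts. So the number of calls needed is at most
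$$\sum_{p=1}^k\frac{p^k}{p!}(4k)^p\le k^k\mathrm e^{4k}.$$

For (a), Lemma 3 turns a $k^{(1-\varepsilon)k}n^{O(1)}$ algorithm into a $2^{(1-\varepsilon+o(1))N}|\varphi|^{O(1)}$ algorithm for CNF-SAT, and even for Max-SAT.

For (b), encode a clique of size $\ell$ in an $N$-vertex graph by $\ell$ names of $\lceil\log N\rceil$ bits. For each pair of positions, add one clause for each pair of names that does not describe an edge. This formula has polynomial size and $\ell\lceil\log N\rceil$ variables, so Lemma 3 and Observation 1 apply.

For (c), a polynomial kernel together with Lemma 3 would compress CNF-SAT to size polynomial in the number of variables. This implies NP ⊆ coNP/poly [9]. ∎

## 5 A Faster Treewidth Algorithm for Small Fairlets

In this section $\tilde c\in\{1,2\}$. Let $\chi(X)\in\mathbb Z^{\tilde c}$ be the vector of color counts of $X$, let $\mathbf 1$ be the all-ones vector, and put $\psi(d)=\tilde c^{\,2}\binom d2$. The *value* of a fair set $Z$ with $\chi(Z)=d\mathbf 1$ is
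$$2e(Z)-\psi(d)=g(Z)+(\tilde c-1)|Z|/2.$$
By (1), the solutions are the fair clusterings of maximum total value.

A *packing* is a family of disjoint non-empty fair sets. The vertices left uncovered by a packing can be split into fairlets, and fairlets have non-negative value. So it suffices to compute the maximum value of a packing. A disconnected fairlet has value 0. By Section 3, the connected clusters of a fine solution therefore form an optimal packing, which we denote by $\mathcal P^*$.

To charge $\psi(d)$ for a cluster, one would normally track both of its color counts. Lemma 2(a) shows that if both counts are large in the past, then the future part of the cluster is monochromatic. At that moment we pay $\psi(d)$, and afterwards we track only what is still missing.

*Proof of Theorem 2.* We process a nice tree decomposition from the leaves to the root.

*Records.* A *partial packing* at node $t$ is a family of disjoint non-empty sets $Z\subseteq V_t$, each with an integer $d_Z\ge0$, such that $\chi(Z)=d_Z\mathbf 1$ whenever $Z\cap B_t=\emptyset$. We call $Z$ *paid* if $d_Z>0$. The value of the partial packing is twice the number of edges that lie inside one of its sets and have an end in the past, minus $\sum_Z\psi(d_Z)$.

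Its *record* lists, for each $Z$ that meets the bag,

- the *part* $S=Z\cap B_t$,
- a flag stating whether $Z$ is paid, and
- the vector $z=\chi(Z\setminus B_t)-d_Z\mathbf 1$.

A record is *admissible* if every entry of every $z$ has absolute value at most $4k$ and, when $\tilde c=2$, each $z$ has a *small* entry, of absolute value at most $|S|$.

An admissible record can be encoded with one field of $\log k+O(1)$ bits per bag vertex. Choose a leader in each part. A field states whether its vertex is unused, a leader or a follower. A follower stores the position of its leader in the bag. A leader stores the flag and one entry of $z$. For $\tilde c=2$ the remaining entry is chosen to be small. The leader stores its index and sign, and its absolute value is written in unary using one mark bit on each vertex of $S$. Hence there are $k^k2^{O(k)}$ admissible records per node.

*Transitions.* To *pay* for an unpaid part means to choose $d\ge1$, subtract $d\mathbf 1$ from $z$, subtract $\psi(d)$ from the value, and set the flag.

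- **Leaf.** The empty record has value 0.
- **Introduce $v$.** Leave $v$ unused, add it to a part, or open a new unpaid part $\{v\}$ with $z=0$.
- **Forget $v$.** If $v$ is unused, nothing changes. If $v$ lies in a part $S$, remove it from $S$, add $\chi(\{v\})$ to $z$, and add twice its number of neighbors in $S$ to the value. Optionally pay for this part if it is unpaid. If $S$ is now empty, require $z=0$ and drop the part.
- **Join.** Combine two records with the same parts, such that no part is paid in both. Add the vectors and the values, and flag a part if it is paid in either record. If $\tilde c=2$, optionally pay for any of the unpaid parts.

At each node we keep only the admissible resulting records, each with the largest value obtained. Admissibility forces $d=O(k)$ in each payment, so all values are polynomially bounded.

*Correctness.* By induction, every stored value is attained by a partial packing with that record. So the value at the root is that of a packing.

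Conversely, let $Z\in\mathcal P^*$. Since $Z$ is connected, the nodes whose bags meet $Z$ form a subtree. The parent $t_Z$ of the top of this subtree forgets the last vertex of $Z$. The transitions can therefore follow $\mathcal P^*$, provided that for each $Z$ we can pay $d=|Z|/\tilde c$ at one node while keeping all records admissible. The bound $4k$ on the entries holds by Lemma 1. For $\tilde c=1$, we simply pay at $t_Z$.

Let $\tilde c=2$. Write $L_t,S_t,R_t$ for the intersections of $Z$ with the past, bag and future of $t$. Call $t$ *heavy* if $S_t\ne\emptyset$ and $\mu(L_t)>|S_t|$. By Lemma 2(a), a heavy node has $\mu(R_t)=0$. If two heavy nodes $t,t'$ were incomparable in the tree, then $L_{t'}\subseteq R_t$ would contradict this. So the heavy nodes form a chain.

If there is no heavy node, pay at $t_Z$. Otherwise pay at the lowest heavy node $t_0$. This is permitted: if $t_0$ introduced a vertex or forgot a vertex outside $Z$, its child would be heavy too.

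A node at which $Z$ meets the bag and is unpaid is not heavy, so $z=\chi(L_t)$ has a small entry. At a node where $Z$ meets the bag and is paid, we have $z=-\chi(S_t\cup R_t)$, and $R_t\subseteq R_{t_0}$ misses a color. Again $z$ has a small entry. Hence the root value is at least the value of $\mathcal P^*$.

*Running time.* Introduce and forget nodes take polynomial time per record. At a join node, fix the family of parts and let $p$ be their number. For each part, and for each of the three records involved, branch on the flag and, if $\tilde c=2$, on the index and value of a small entry. This gives at most $\prod_S(8|S|+4)^3=2^{O(k)}$ branches. Discard the branches whose flags violate the join rule. In the others, the flags determine which parts are paid at this node.

Let $z',z'',z$ be the vectors of one part in the two children and the parent. For $\tilde c=1$ the join condition is $z'+z''=z$, and we set $\delta(z)=z$. For $\tilde c=2$ the condition is
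$$z'+z''-z=d\mathbf 1,$$
where $d\ge1$ if the part is paid here and $d=0$ otherwise. Set $\delta(z)=z_1-z_2$, which determines $z$ within a branch. The displayed equation is equivalent to $\delta(z')+\delta(z'')=\delta(z)$ together with $d=z'_i+z''_i-z_i$ for either one of the coordinates $i$.

Two of the three vectors have their fixed entry in the same coordinate $i$. Hence $d$ depends only on the third vector. We can therefore enforce the restriction on $d$, and subtract $\psi(d)$, within the table of that third vector. We do this beforehand if it belongs to a child, and afterwards if it belongs to the parent.

What remains is a $(\max,+)$-convolution of two tables indexed by vectors $(\delta_1,\dots,\delta_p)$ with entries of absolute value $O(k)$. As is standard for join nodes (cf. [15]), we compute it algebraically. Represent each table as a sum of monomials $Y^{\text{value}}X_1^{\delta_1}\cdots X_p^{\delta_p}$, shifting exponents to be non-negative. Multiply the two polynomials by the fast Fourier transform, and read off the highest power of $Y$ for each monomial in the $X_i$. This takes time $k^p2^{O(k)}n^{O(1)}$.

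Finally, choosing leaders first shows that a bag has at most $2^{k+1}(k+1)^{k+1-p}$ families of $p$ parts. Summing over $p$ gives $k^k2^{O(k)}n^{O(1)}$ time per join node. ∎

## 6 Optimality via Pathwidth

We reduce from an intermediate problem. A *read-twice system* consists of variables with domain $\{0,1\}^b$ and of constraints. Each constraint has a non-empty set of variables and an explicitly listed set of allowed tuples. Every variable occurs in exactly two constraints, which we call its first and its second. The question is whether some assignment satisfies all constraints.

**Lemma 4.** *Fix $\eta>0$ and $\tilde c\in\{1,2\}$. A read-twice system with domain $\{0,1\}^b$ and arity at most $a$ can be transformed in polynomial time into an equivalent FCC instance with fairlet size $\tilde c$. The vertex set is partitioned into one* register *per variable and one* switch *per allowed tuple of each constraint, such that:*

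*(i) each register has $\lambda$ vertices, where $\lambda\log\lambda\le(1+\eta)b+O_\eta(1)$;*

*(ii) each switch has at most $2a\lambda$ vertices;*

*(iii) every edge between two of these sets joins a switch to the register of a variable of its constraint.*

*Proof.* We describe a red-blue instance. For $\tilde c=1$, ignore the colors. Fix an integer $s\ge2$ with $2s/(2s-1)<1+\eta$, and put $q=4s-2$. Let $t$ be the least positive multiple of $q$ with $(t!)^{2s-1}\ge2^b$, and put $\lambda=2st$. As $t$ grows, its minimality gives $b\ge(2s-1-o(1))\,t\log t$, whereas $\lambda\log\lambda=(2s+o(1))\,t\log t$. This is the bound in (i).

*Registers.* The register of a variable $x$ has $s$ red rows and $s$ blue rows, each of $t$ vertices. Its edges are all red-blue pairs, so it is a copy of $K_{st,st}$. A *block* consists of one vertex from each row. The register has $(t!)^{2s-1}$ partitions into blocks, each described by $2s-1$ permutations. We can thus assign distinct partitions $\Pi_x(\alpha)$, computable in polynomial time, to the values $\alpha\in\{0,1\}^b$. In each $\Pi_x(\alpha)$ we mark half of the $t$ blocks.

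*Switches.* Let $\tau$ be an allowed tuple of a constraint of arity $a'$, and put $m=a't/q$. We define a simple bipartite graph $H$ with vertices $u_{h,i}$ and $w_{h,j}$, for $h\in\mathbb Z_m$, $0\le i<q$ and $1\le j<q$, together with some leaves. For each $h$ and all $0\le i,j<q$, there is an edge $(h,i,j)$ joining $u_{h,i}$ to

- a new leaf, if $j=0$;
- $w_{h+1,1}$, if $i=j=1$;
- $w_{h,j}$, otherwise.

The graph $H$ is connected. Color the edge $(h,i,j)$ red if $i+j$ is even, and blue otherwise. Every $u$-vertex and every $w$-vertex is incident with $q$ edges, half of each color. We call these edge sets *$u$-stars* and *$w$-stars*.

The switch of $\tau$ is the line graph of $H$. It has $mq^2=a'tq\le2a\lambda$ vertices. Its $a't$ vertices with $j=0$ are *ports*, and the others are *inner* vertices. We record the properties that we need.

- The $u$-stars partition the switch, and the $w$-stars partition its inner vertices. Each star is a fair clique.
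- The ports are pairwise non-adjacent, and half of them are red.
- Every inner vertex is adjacent to exactly one port.

Match the ports bijectively to the blocks of the partitions $\Pi_x(\tau_x)$, where $x$ ranges over the variables of the constraint. If this is the first constraint of $x$, use red ports for the marked blocks and blue ports for the others. If it is the second, do the opposite. Make each port $v$ adjacent to all vertices of its block $N_v$. We say that $v$ is *attached* to $N_v$.

This completes $G$, and (i)–(iii) hold. Every register and switch has equally many red and blue vertices, so the fairlet size is 2.

*Prices.* Give each register vertex the price $\frac12+\frac1s$, and each switch vertex the price $\frac{q-1}2=2s-\frac32$. Let $\pi(Z)$ be the total price of $Z$, and let $\operatorname{ex}(Z)=g(Z)-\pi(Z)$ be its *excess*. For disjoint $X,Y$,
$$\operatorname{ex}(X\cup Y)=\operatorname{ex}(X)+\operatorname{ex}(Y)+g(X,Y).\tag{4}$$
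The price of each register or switch is an integer no larger than its number of edges. So $B=|E(G)|-\pi(V(G))$ is a non-negative integer, and we take it as the budget. By (1), a clustering costs at most $B$ exactly when its total excess is non-negative.

**Claim.** *Every non-empty $Z\subseteq V(G)$ satisfies $\operatorname{ex}(Z)\le0$. Equality holds exactly when $Z$ is a $u$-star, a $w$-star, or a block together with two ports attached to it.*

A star has gain and price $\binom q2$. A block with two attached ports has gain and price $5s-1$. To prove the rest of the claim, split $Z$ into its register vertices $T$, its ports $P$ and its inner vertices $I$.

*Case 1: $T=\emptyset$.* Here $Z$ is a set of edges in the disjoint union of the graphs $H$. We use induction on $|Z|$. Let $X$ be a largest subset of $Z$ whose members share an endpoint, and let $Y=Z\setminus X$. If $|X|=1$, then $Z$ is independent in $G$ and has negative excess.

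Otherwise, $X$ is a clique with $\operatorname{ex}(X)=|X|(|X|-q)/2\le0$. As the graphs $H$ are simple and bipartite, each member of $Y$ is adjacent to at most one member of $X$. So $g(X,Y)\le(2-|X|)|Y|\le0$, and (4) gives $\operatorname{ex}(Z)\le0$. Equality forces $|X|=q>2$, and then $Y=\emptyset$.

*Case 2: $T\ne\emptyset$ and $I=\emptyset$.* Since $G[T]$ is bipartite, $g(T)\le|T|^2/2-\binom{|T|}2=|T|/2$. Thus $\operatorname{ex}(T)\le-|T|/s$, which settles the case $P=\emptyset$.

Let $p=|P|\ge1$ and $\Delta=\sum_{v\in P}|N_v\triangle T|$. Each port $v$ satisfies
$$g(\{v\},T)=2|N_v\cap T|-|T|=2s-|N_v\triangle T|.$$
Moreover, $P$ is independent and $|T|\ge2s-\Delta$. Hence
$$\operatorname{ex}(Z)\le-\frac{|T|}s+\frac{3p}2-\Delta-\binom p2\le-\Big(1-\frac1s\Big)\Delta-\frac{(p-2)^2}2\le0.$$
Equality forces $\Delta=0$ and $p=2$, so $T$ is a block to which both ports are attached.

*Case 3: $T\ne\emptyset$ and $I\ne\emptyset$.* Let $X=T\cup P$. The previous cases give $\operatorname{ex}(X)\le0$ and $\operatorname{ex}(I)\le0$. If $P=\emptyset$, there are no edges between $X$ and $I$, and (4) gives $\operatorname{ex}(Z)<0$.

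Otherwise $|X|\ge2$, and each inner vertex has at most one neighbor in $X$. So $g(X,I)\le(2-|X|)|I|\le0$. This term is negative if $|X|>2$, and $\operatorname{ex}(X)$ is negative if $|X|=2$. In both cases $\operatorname{ex}(Z)<0$. This proves the claim.

*From an assignment to a clustering.* Take a satisfying assignment. In each constraint, use the $w$-stars in the switch of the selected tuple, and the $u$-stars in all other switches. If $x$ has value $\alpha$, every block of $\Pi_x(\alpha)$ has two attached ports that are still uncovered, one from each constraint of $x$. One is red and the other blue. Cluster the block with these two ports. The result is a fair clustering in which every cluster has excess 0.

*From a clustering to an assignment.* Take any clustering of cost at most $B$. All its clusters have excess 0, so the claim determines their form. Each inner vertex $uw$ lies in a star, so exactly one of the stars at $u$ and $w$ is a cluster. Since $H$ remains connected when its leaves are deleted, each switch uses either all its $u$-stars or all its $w$-stars. In the latter case we call it *active*. The ports that share a cluster with their block are exactly the ports of active switches.

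The clustering partitions the register of $x$ into $t$ blocks, whose clusters contain $2t$ ports in total. An active switch of a constraint containing $x$ supplies exactly $t$ of these ports, so there are exactly two such switches. If $\tau$ is the tuple of either one, then the partition of the register is $\Pi_x(\tau_x)$. Assign this value $\tau_x$ to $x$.

The tuple of every active switch agrees with this assignment. Hence each constraint has at most one active switch. The two constraints of any variable have two active switches between them, so each constraint has exactly one. Thus all constraints are satisfied. ∎

*Proof of Theorem 3.* We prove the two implications in turn.

*A faster algorithm refutes the pw-SETH.* Suppose FCC with fairlet size $\tilde c$ has a $k^{(1-\varepsilon)k}n^{O(1)}$ algorithm, where $0<\varepsilon<1$. Let $\varphi$ be a 3-CNF formula with a path decomposition whose bags have size at most $w$. Greedily assign each variable to one of $w$ *cells*, so that variables sharing a bag receive different cells.

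Sweeping the decomposition produces a sequence of operations. When a variable is introduced, we *reset* its cell to an arbitrary bit. At some bag containing all variables of a clause, we *test* that clause on their cells. The formula is satisfiable exactly when the resets can be chosen so that all tests succeed.

Let $r$ be a constant, chosen below. After padding, divide the cells into $r$ groups of $b=\lceil w/r\rceil$ cells. We build a read-twice system whose variables are successive *versions* of the groups.

- Each group begins with a version that has a unary constraint allowing every value.
- Each operation creates a new version of the at most three groups that it touches, and a constraint on their old and new versions. A reset requires all bits except the reset bit to be copied. A test requires all bits to be copied and the clause to hold.
- Each group ends with another unary constraint, which allows every value of its last version.

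This system is equivalent to $\varphi$ and has arity at most 6. Each constraint has at most $2^{3b}$ tuples, so its size is $2^{3b}|\varphi|^{O(1)}$. Order the constraints as above, and call a variable *alive* from its first constraint to its second, inclusive. At most $r+3$ variables are alive at any constraint.

Apply Lemma 4 with $\eta=\varepsilon$. For each switch, in the order of the constraints, form a bag from the switch and the registers of the variables alive at its constraint. By (ii) and (iii), this is a path decomposition of width $k\le(r+15)\lambda$. By (i),
$$k\log k\le(1+\varepsilon)(1+15/r)\,w+o(w).$$
The reduction time and the polynomial factor of the algorithm are bounded by a power $c$ of the size of the system, where $c$ does not depend on $r$. So we decide $\varphi$ in time
$$2^{\left((1-\varepsilon^2)(1+15/r)+3c/r+o(1)\right)w}\,|\varphi|^{O(1)}.$$
For large enough $r$, this refutes the pw-SETH.

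*Failure of the pw-SETH gives a faster algorithm.* We use the correspondence between nondeterministic space and pathwidth (see Iwata and Yoshida [10]). On a path decomposition, the algorithm of Section 5 has no join nodes. We can run it nondeterministically, keeping just one record and its value, and accept if the final value corresponds to cost at most $B$.

Assign each vertex one of $k+1$ positions, distinct within each bag. The encoding of Section 5 then occupies $W=k\log k+O(k)$ memory bits. A transition changes only one part. It can be carried out in place: scan the fields to recover the vector of the part and count the relevant neighbors, compute the new vector, check admissibility, and rewrite the fields of the part, choosing a new leader if necessary. Besides the $W$ memory bits, this needs a control state of $O(\log n)$ bits and polynomially many steps.

At the cost of a factor $W$ in the number of steps, we let the computation visit the memory bits cyclically, idling until it reaches the bit that it needs. With the input instance fixed, each step is then a relation between the old and new control states and the old and new values of one predetermined memory bit. This relation involves $O(\log n)$ Boolean variables, so its truth table gives a CNF of polynomial size.

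Take the conjunction of these formulas with clauses expressing initialization and acceptance. It is satisfiable exactly for YES-instances. For each step, form a bag from its variables and the current variables of all memory bits. This is a path decomposition of width $W+O(\log n)$. Splitting long clauses into chains of 3-clauses adds at most 2 to the width.

An algorithm refuting the pw-SETH therefore solves the FCC instance in time
$$(2-\varepsilon)^{k\log k+O(k+\log n)}n^{O(1)}\le k^{(1-\varepsilon')k}n^{O(1)}$$
for some $\varepsilon'>0$. ∎

## 7 A Lower Bound via Treedepth

If the system in Lemma 4 has few variables, then the resulting graph also has small treedepth.

*Proof of Theorem 4.* We seek a clique of size $\ell\ge2$ in a graph $J$ on $N\ge2$ vertices. Name the vertices by strings of $b=\lceil\log N\rceil$ bits, and introduce a variable $x_{ij}$ for each ordered pair of distinct $i,j\in[\ell]$. For each $i$, one constraint requires all $x_{ij}$ to name the same vertex. For each $i<j$, one constraint requires $x_{ij}$ and $x_{ji}$ to name adjacent vertices. This is a read-twice system of polynomial size and arity at most $\ell$. It is satisfiable exactly when $J$ has a clique of size $\ell$.

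Apply Lemma 4 with $\eta=1$. Deleting the $\ell(\ell-1)\lambda$ register vertices leaves components of at most $2\ell\lambda$ vertices. So the treedepth, and hence the pathwidth and treewidth, are at most $(\ell^2+\ell)\lambda$. Since $\lambda\log\lambda=O(\log N)$, each of these parameters $k$ satisfies $k\log k=O(\ell^2\log\ell\cdot\log N)$. Observation 1 completes the proof. ∎

## 8 Concluding Remarks

Under CNF-SETH and the pw-SETH respectively, $k^{(1+o(1))k}$ is the optimal parameter dependence for FCC with vertex cover number $k$, and for FCC with $\tilde c\le2$ on a given tree decomposition of width $k$. Two questions remain. The reduction behind Theorem 1 uses many colors, and we do not know whether two colors with large fairlets are equally hard. For treedepth and $\tilde c\le2$, Theorem 4 and the treewidth algorithm of [2] determine the order of the exponent, assuming FPT ≠ W[1], but its leading constant is open.
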